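# Boundedness and convergence of splitting methods for the Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse the splitting methods of Iusem, Júdice, Sessa and Sarabando for the Eigenvalue Complementarity Problem (EiCP). Their basic method, Algorithm A1, is known to converge when its iterates are bounded and the limiting eigenvalue is both strictly complementary and simple. For symmetric data we show that boundedness alone suffices, for every symmetric positive definite splitting matrix. For symmetric data and all but finitely many positive multiples of a given splitting matrix, the iterates are bounded if and only if their relative steps tend to zero, and they then converge R-linearly. For nonsymmetric data we prove that bounded sequences converge under each of three conditions at a cluster point, which allow degenerate solutions or multiple eigenvalues. An example shows that some condition is needed. Finally, for symmetric data, we prove boundedness and linear convergence from every starting point for all four variants of the method. This requires an explicit matrix inequality for A1, exact line searches for A2 and B2, and a positive definite matrix $A$ for B1 and B2.

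**Keywords:** Eigenvalue problems; complementarity problems; splitting methods; linear convergence

**Mathematics Subject Classifications:** 90C33; 65F15; 90C26

## 1. Introduction

Let $A,B\in\mathbb R^{n\times n}$, where $B$ is positive definite (PD) but possibly nonsymmetric. The *Eigenvalue Complementarity Problem* EiCP$(A,B)$ asks for $\lambda\in\mathbb R$ and $x\neq0$ such that

$$x\ge0,\qquad w=(\lambda B-A)x\ge0,\qquad x^tw=0. \tag{1}$$

We call $\lambda$ a complementary eigenvalue and $x$ a complementary eigenvector. Necessarily $\lambda=\varphi(x)$, where $\varphi(x)=x^tAx/x^tBx$ is the Rayleigh quotient. The problem arises in the study of equilibria under unilateral constraints [13]. It is called symmetric when $A$ and $B$ are symmetric, and its solutions are then the stationary points of $\varphi$ on the nonnegative orthant [11].

Iusem, Júdice, Sessa and Sarabando [4] proposed four splitting methods for (1), named A1, A2, B1 and B2. Algorithm A1 solves in each step a Linear Complementarity Problem (LCP) with a fixed symmetric PD (SPD) matrix $D$. Their main result [4, Propositions 2.3 and 2.5] assumes that the iterates $x^k$ are bounded. It states that $\varphi(x^k)$ tends to a complementary eigenvalue $\lambda^*$ and that all cluster points are solutions. Convergence of $\{x^k\}$ is obtained under two further hypotheses: $x+w>0$ for all solutions associated with $\lambda^*$, and $\lambda^*$ is a simple eigenvalue of the relevant principal subproblem. No rate is given, and conditions for boundedness are left open.

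For the symmetric EiCP, stronger results exist for methods that improve a merit function sufficiently in every step. Niu [9] proved convergence of DC algorithms through the Kurdyka–Łojasiewicz (KL) property; see [1] for the general framework. Chen, Pan and Qi [2, Proposition 3.4] showed that a quadratic form on the intersection of a polyhedral cone with the sphere has KL exponent $1/2$, which leads to linear rates for such methods. These tools do not cover Algorithm A1 with an arbitrary $D$, or with nonsymmetric data, because no ascent property is then available. The analysis of the related scaling-and-projection algorithm in [10] assumes that its iterates converge.

In this paper we obtain the following results.

1. For symmetric data and **every** SPD matrix $D$, every bounded sequence of Algorithm A1 converges (Corollary 2.6). Neither strict complementarity nor simplicity is needed.
2. For symmetric data and all but finitely many positive multiples of a given $D$, three properties are equivalent: the relative steps tend to zero, the sequence is bounded, and it converges R-linearly (Theorem 3.2). The exceptional multiples cannot be removed.
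3. For arbitrary data, a bounded sequence converges under any of three conditions at a single cluster point (Theorem 2.5). The first contains the hypotheses of [4] and does not require strict complementarity. The second asks that certain principal submatrices have equal left and right kernels. The third assumes strict complementarity at that point and allows semisimple eigenvalues of any multiplicity, for almost every $D$.
4. For symmetric data, all four algorithms are bounded and linearly convergent from every starting point, given exact line searches and, for A1, an explicit inequality on $D$ (Theorem 4.1). This covers the splittings recommended in [4].

Several ideas are borrowed. The function of two consecutive iterates used in Section 3 is the energy of symmetric networks with parallel updates [3,7]; Litman [5] uses such a function for gradient descent with large steps. The rate argument of Section 4 follows the error bound approach of Luo and Tseng [6], and its estimate is of the same type as that in [2].

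Section 2 deals with Algorithm A1 for arbitrary data, and Sections 3 and 4 with the symmetric case. Section 5 contains examples that delimit the results, and shows that without symmetry the boundedness of a given sequence is undecidable. Section 6 concludes.

## 2. Convergence of the splitting method for EiCP(A,B)

We write $\mathrm{Id}$ for an identity matrix, $\|x\|_D^2=x^tDx$ and $I(x)=\{i:x_i>0\}$. The principal submatrix of $N$ indexed by $J$ is $N_J$. If $(\lambda,x)$ solves (1) and $I=I(x)$, then $\lambda$ is an eigenvalue of $B_I^{-1}A_I$. Hence there are finitely many complementary eigenvalues.

The letter $c$ denotes positive constants that do not depend on $k$ and may change from line to line. Estimates are meant for large $k$. Since there are finitely many index sets, constants can be taken uniform over them. We often use the fact that if a linear map $T$ vanishes on $\ker N$, then $\|Tz\|\le c\|Nz\|$ for all $z$.

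**Algorithm A1** [4]. Choose an SPD matrix $D$ and $0\ne x^0\ge0$. Given $x^k$, set $\lambda_k=\varphi(x^k)$ and let $x^{k+1}$ be the unique solution of the LCP

$$x^{k+1}\ge0,\qquad v^k:=D(x^{k+1}-x^k)+(\lambda_kB-A)x^k\ge0,\qquad (x^{k+1})^tv^k=0. \tag{2}$$

We omit the stopping test, and define the step and the relative step by

$$d^k=x^{k+1}-x^k,\qquad \delta_k=\|d^k\|/\|x^k\|.$$

Since $(x^k)^t(\lambda_kB-A)x^k=0$, we have $(x^k)^tDd^k=(x^k)^tv^k\ge0$, and so

$$\|x^{k+1}\|_D^2=\|x^k\|_D^2+\|d^k\|_D^2+2(x^k)^tv^k\ \ge\ \|x^k\|_D^2+\|d^k\|_D^2. \tag{3}$$

In particular $x^k\neq0$. As $\varphi$ is smooth away from the origin and homogeneous of degree zero, $|\lambda_{k+1}-\lambda_k|\le c\delta_k$ whenever $\delta_k\le1/2$.

Apart from the sufficiency in item (i), the first proposition restates the arguments of [4, Section 2].

**Proposition 2.1.**

(i) *$\{x^k\}$ is bounded if and only if $\sum_k\delta_k^2<\infty$. In that case $\sum_k\|d^k\|^2<\infty$ and $\|x^k\|_D$ tends to some $\sigma>0$.*

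(ii) *If $\delta_k\to0$, then $\lambda_k$ tends to a complementary eigenvalue $\lambda^*$, and every cluster point of $\{x^k/\|x^k\|\}$ is an associated complementary eigenvector.*

**Proof.** (i) If $\{x^k\}$ is bounded, all assertions follow by summing (3). Conversely, let $\sum_k\delta_k^2<\infty$. By complementarity and the definition of $v^k$,

$$(x^k)^tv^k\le(x^k)^tv^k+(x^{k+1})^tv^{k-1}=-(d^k)^t(v^k-v^{k-1})\le c\,\delta_k(\delta_k+\delta_{k-1})\|x^k\|^2 .$$

Then (3) gives $\|x^{k+1}\|_D^2\le\big(1+c(\delta_k^2+\delta_{k-1}^2)\big)\|x^k\|_D^2$, and the sequence is bounded.

(ii) Dividing $x^{k+1}$ and $v^k$ in (2) by $\|x^k\|$ and taking limits, we see that each cluster point $u$ of the normalized sequence solves (1) with $\lambda=\varphi(u)$. The sequence $\{\lambda_k\}$ is bounded and $\lambda_{k+1}-\lambda_k\to0$. Its cluster points therefore form an interval contained in a finite set, that is, a single point. ∎

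Whenever $\delta_k\to0$ we put $M=\lambda^*B-A$ and $\epsilon_k=\lambda_k-\lambda^*$, so that

$$v^k=Dd^k+Mx^k+\epsilon_kBx^k,\qquad (x^k)^tMx^k=-\epsilon_k(x^k)^tBx^k. \tag{4}$$

A square matrix $N$ is *range-symmetric* if $\ker N=\ker N^t$. In that case $z^tNz=z_1^tNz_1$, where $z_1$ is the component of $z$ orthogonal to $\ker N$. Hence

$$|z^tNz|\le c\|Nz\|^2\quad\text{for all }z. \tag{5}$$

**Proposition 2.2.** *Assume that $\delta_k\to0$. Then $|\epsilon_{k+1}|\le c\delta_k^2$ for all large $k$ such that $M_J$ is range-symmetric, where $J=I(x^{k+1})$.*

**Proof.** We have $v^k_J=0$ and $Mx^{k+1}=v^k+(M-D)d^k-\epsilon_kBx^k$. Thus

$$\|M_Jx^{k+1}_J\|\le c(\delta_k+|\epsilon_k|)\|x^k\|\le c(\delta_k+|\epsilon_{k+1}|)\|x^{k+1}\|.$$

By (4) and (5), $|\epsilon_{k+1}|\le c(\delta_k^2+\epsilon_{k+1}^2)$. The last term can be absorbed into the left-hand side because $\epsilon_k\to0$. ∎

Suppose now that $\{x^k\}$ is bounded. Every cluster point $x$ satisfies $\|x\|_D=\sigma$ and solves (1) with $\lambda=\lambda^*$. Define

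$$Z(x)=\{i:(Mx)_i=0\},\qquad \mathcal J(x)=\{J: I(x)\subset J\subset Z(x)\}.$$

Strict complementarity at $x$ means that $Z(x)=I(x)$.

**Proposition 2.3.** *Let $\{x^k\}$ be bounded and let $\bar x$ be a cluster point.*

(i) *Every sufficiently small neighbourhood $V$ of $\bar x$ has the following properties. Each cluster point $x\in V$ satisfies $I(\bar x)\subset I(x)\subset Z(x)\subset Z(\bar x)$. For all large $k$ with $x^k\in V$, we have $I(x^k)\in\mathcal J(\bar x)$ and $v^k_i=0$ for $i\in I(\bar x)$.*

(ii) *Let $\Psi$ be a continuous vector-valued map on a neighbourhood $V$ of $\bar x$, with*

$$\sum_{k:\ x^k,\,x^{k+1}\in V}\|\Psi(x^{k+1})-\Psi(x^k)\|<\infty .$$

*If $\bar x$ is the only cluster point $x\in V$ with $\Psi(x)=\Psi(\bar x)$, then $x^k\to\bar x$.*

**Proof.** (i) Take $V$ on which the functions $x_i$, $i\in I(\bar x)$, and $(Mx)_i$, $i\notin Z(\bar x)$, exceed a positive constant. This gives the first claim. Since $d^k\to0$ and $v^{k-1}-Mx^k\to0$, for large $k$ with $x^k\in V$ we have $x_i^{k+1}>0$ for $i\in I(\bar x)$ and $v_i^{k-1}>0$ for $i\notin Z(\bar x)$. The second claim follows by complementarity.

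(ii) Otherwise there is $r>0$ such that $\|x^k-\bar x\|>r$ infinitely often and $V$ contains the closed ball of radius $2r$ about $\bar x$. Let $x^{k_j}\to\bar x$, and let $\ell_j$ be the first index after $k_j$ with $\|x^{\ell_j}-\bar x\|>r$. Since $d^k\to0$, we may assume that $x^{\ell_j}\to\hat x$ with $\|\hat x-\bar x\|=r$. For large $j$, all iterates from $k_j$ to $\ell_j$ lie in $V$. Hence $\Psi(x^{\ell_j})-\Psi(x^{k_j})\to0$ and $\Psi(\hat x)=\Psi(\bar x)$, a contradiction. ∎

Next consider an index set $I$ and a real semisimple eigenvalue $\lambda$ of $B_I^{-1}A_I$, of multiplicity $m$. Let the columns of $U,Y\in\mathbb R^{n\times m}$ be bases of the kernels of $(\lambda B-A)_I$ and of its transpose, respectively, extended by zeros outside $I$. Semisimplicity is equivalent to nonsingularity of $Y^tBU$. We call $D$ *admissible* if, for each of the finitely many such pairs $(I,\lambda)$, the matrix

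$$H=(Y^tBU)^{-1}Y^tDU \tag{6}$$

has no eigenvalue on the imaginary axis, zero included. A change of bases replaces $H$ by a similar matrix. If $B$ is symmetric, then $D=B$ is admissible.

**Proposition 2.4.** *For given $A$ and $B$, the symmetric matrices $D$ that are not admissible lie in the zero set of a nonzero polynomial. In particular, almost every SPD matrix is admissible.*

**Proof.** Fix $(I,\lambda)$. The polynomial $p(D)=\det(H\otimes\mathrm{Id}+\mathrm{Id}\otimes H)$ is the product of all sums of two eigenvalues of $H$. It vanishes if the real matrix $H$ has an eigenvalue on the imaginary axis. It suffices to find one symmetric $D$ with $p(D)\neq0$.

Let the columns of $X$ be a basis of the intersection of the ranges of $U$ and $Y$, and take $U=[X,U_2]$, $Y=[X,Y_2]$. The matrix $X^tBX$ is PD. Subtracting combinations of columns of $X$ from $U_2$ and $Y_2$, we arrange that $X^tBU_2=0$ and $Y_2^tBX=0$. Then $Y_2^tBU_2$ is nonsingular, and we may take it equal to $\mathrm{Id}$.

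The columns of $[X,U_2,Y_2]$ are linearly independent. So there is a symmetric $D$ with $X^tDX=\mathrm{Id}$, $X^tDU_2=0$, $Y_2^tDX=0$ and $Y_2^tDU_2=\mathrm{Id}$. For this $D$, all eigenvalues of $H=\mathrm{diag}((X^tBX)^{-1},\mathrm{Id})$ have positive real parts, and $p(D)\neq0$. ∎

**Theorem 2.5.** *Let $\{x^k\}$ be a bounded sequence generated by Algorithm A1. Assume that some cluster point $\bar x$ satisfies one of the following conditions.*

(a) *$\dim\ker M_J=1$ for every $J\in\mathcal J(\bar x)$.*

(b) *$M_J$ is range-symmetric for every $J\in\mathcal J(\bar x)$.*

(c) *$Z(\bar x)=I(\bar x)=:I$, the eigenvalue $\lambda^*$ of $B_I^{-1}A_I$ is semisimple, and $D$ is admissible.*

*Then the whole sequence converges to a complementary eigenvector associated with $\lambda^*$.*

**Proof.** In each case we apply Proposition 2.3(ii) on a small neighbourhood $V$ as in Proposition 2.3(i).

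(a) Let $x\in V$ be a cluster point and $J=I(x)\in\mathcal J(\bar x)$. Both $x$ and $\bar x$ vanish outside $J$, and $x_J,\bar x_J\in\ker M_J$. They are therefore proportional. Being nonnegative with the same $D$-norm, they are equal. Take $\Psi=0$.

(b) Among the cluster points satisfying (b), choose $\bar x$ so that $Z(\bar x)\setminus I(\bar x)$ has the fewest elements. Write $I=I(\bar x)$ and $Z=Z(\bar x)$. A cluster point $x\in V$ has $\mathcal J(x)\subset\mathcal J(\bar x)$, so it also satisfies (b). By minimality, $I(x)=I$ and $Z(x)=Z$. Thus all cluster points in $V$ belong to the subspace

$$L=\{u:\ u_i=0\text{ for }i\notin I,\ \ (Mu)_Z=0\}.$$

If $u\in L$, then $u_Z\in\ker M_Z=\ker M_Z^t$, so $(M^tu)_Z=0$. For large $k$ with $x^k\in V$, the vector $x^k$ vanishes outside $Z$ and $v^k_I=0$. Hence $u^tMx^k=0$ and $u^tv^k=0$, and (4) gives

$$u^tDd^k=-\epsilon_k\,u^tBx^k .$$

Moreover $I(x^k)\in\mathcal J(\bar x)$, so $|\epsilon_k|\le c\delta_{k-1}^2$ by Proposition 2.2. Let the columns of $Q$ be a basis of $L$ and put $\Psi(x)=Q^tDx$. The increments of $\Psi$ in $V$ are $O(\delta_{k-1}^2)$, hence summable. Finally, $\Psi$ is injective on $L$ because $D$ is PD.

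(c) Take $U$, $Y$ and $H$ as in (6) for the pair $(I,\lambda^*)$, and define

$$G=H^{-1},\qquad z(x)=(Y^tDU)^{-1}Y^tDx,\qquad z^k=z(x^k),\qquad \bar z=z(\bar x).$$

Every $x$ in the range of $U$ satisfies $x=Uz(x)$. This applies to all cluster points in $V$, since they have support $I$.

For large $k$ with $x^k\in V$, we have $I(x^k)=I$ and $v^k_I=0$. Multiplying (4) by $Y^t$ gives

$$z^{k+1}-z^k=-\epsilon_k(Y^tDU)^{-1}Y^tBx^k. \tag{7}$$

At $x=\bar x$ the vector $(Y^tDU)^{-1}Y^tBx$ equals $G\bar z\neq0$. So for small $V$, (7) implies $|\epsilon_k|\le c\|d^k\|$. Then (4) gives $\|M_Ix^k_I\|\le c\|d^k\|$, and consequently $\|x^k-Uz^k\|\le c\|d^k\|$. Substituting in (7), we obtain

$$z^{k+1}-z^k=-\epsilon_kGz^k+O(\|d^k\|^2). \tag{8}$$

Since $G$ has no eigenvalue on the imaginary axis and $\bar z\ne0$, the analytic function $\tau\mapsto\|U\exp(\tau G)\bar z\|_D^2$ is unbounded on $\mathbb R$. Hence, for some $\tau_0>0$, it differs from $\sigma^2$ whenever $0<|\tau|<\tau_0$.

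The vector field $z\mapsto Gz$ does not vanish at $\bar z$. By the flow-box theorem there is a smooth map $\Phi$ from a neighbourhood of $\bar z$ to $\mathbb R^{m-1}$ with $\Phi'(z)Gz=0$, whose level set through $\bar z$ is contained in $\{\exp(\tau G)\bar z:|\tau|<\tau_0\}$. Put $\Psi(x)=\Phi(z(x))$, shrinking $V$ if necessary. By (8) and Taylor's formula, the increments of $\Psi$ in $V$ are $O(\|d^k\|^2)$, hence summable. A cluster point $x\in V$ with $\Psi(x)=\Psi(\bar x)$ has the form $U\exp(\tau G)\bar z$ with $|\tau|<\tau_0$. Since $\|x\|_D=\sigma$, we get $\tau=0$ and $x=\bar x$. ∎

**Corollary 2.6.** *Let $A$ and $B$ be symmetric and let $D$ be any SPD matrix. A sequence generated by Algorithm A1 is bounded if and only if it converges to a complementary eigenvector.*

**Proof.** All principal submatrices of $M$ are symmetric, so (b) holds. ∎

**Remark 2.7.** The hypotheses of [4, Proposition 2.5] imply (a) with $\mathcal J(\bar x)=\{I(\bar x)\}$. Conditions (b) and (c) allow a continuum of normalized eigenvectors. Condition (b) also holds for nonsymmetric data when $M+M^t$ is positive or negative semidefinite. Indeed, $M_Jz=0$ then implies $(M_J+M_J^t)z=0$.

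## 3. Linear convergence for the symmetric case

Throughout this section $A$ and $B$ are symmetric. We impose no lower bound on $D$. For a complementary eigenvalue $\lambda$ and $M=\lambda B-A$, define

$$f(a,b)=\tfrac12\|a-b\|_D^2+a^tMb=\tfrac12(a-b)^t(D-M)(a-b)+\tfrac12\big(a^tMa+b^tMb\big). \tag{9}$$

Let $\mathbb R^I$ be the subspace of vectors of $\mathbb R^n$ that vanish outside $I$. We call $D$ *resonant* if, for some complementary eigenvalue $\lambda$ and some index sets $I,J$, the restriction of $f$ to $\mathbb R^I\times\mathbb R^J$ has a critical point $(a,b)$ with $a\ne b$. For example, an orbit of period two of (2), with $\lambda_k$ frozen at $\lambda$, is such a point.

**Proposition 3.1.** *For every SPD matrix $D_0$, the matrix $\beta D_0$ is resonant for only finitely many $\beta>0$.*

**Proof.** Fix $\lambda$, $I$ and $J$. Let $(a,b)$ and $(a',b')$ be critical points for $\beta$ and $\beta'\ne\beta$, respectively. The derivative at the first point in the direction of the second vanishes:

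$$\beta\,(a-b)^tD_0(a'-b')+(a')^tMb+a^tMb'=0 .$$

Exchanging the two points gives the same equation with $\beta'$ in place of $\beta$. Hence $(a-b)^tD_0(a'-b')=0$. Distinct resonant values thus yield mutually $D_0$-orthogonal nonzero vectors, so there are at most $n$ of them for each of the finitely many triples $(\lambda,I,J)$. ∎

**Theorem 3.2.** *Let $A$ and $B$ be symmetric and let the SPD matrix $D$ be nonresonant. For every sequence generated by Algorithm A1, the following are equivalent:*

(i) *$\delta_k\to0$;*

(ii) *$\{x^k\}$ is bounded;*

(iii) *$\{x^k\}$ converges R-linearly to a complementary eigenvector.*

*In that case $\{\lambda_k\}$ also converges R-linearly.*

**Proof.** Clearly (iii) implies (ii), and (ii) implies (i) by Proposition 2.1. Assume (i), and take $f$ as in (9) with $\lambda=\lambda^*$. Note that $\|x^{k+1}\|/\|x^k\|\to1$, and that Proposition 2.2 gives

$$|\epsilon_k|\le c\,\delta_{k-1}^2. \tag{10}$$

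Put

$$s^k=x^{k+1}-x^{k-1},\qquad r_k=\frac{\|s^k\|}{\|x^k\|},\qquad F_k=\frac{f(x^k,x^{k+1})}{\|x^k\|^2}.$$

The second expression in (9), together with (4) and (10), shows that

$$|F_k|\le c(\delta_k^2+\delta_{k-1}^2). \tag{11}$$

*Step 1: $F_k$ decreases up to small errors.* The function $f(\cdot,x^k)$ is quadratic with Hessian $D$. Its gradient at $x^{k+1}$ is $v^k-\epsilon_kBx^k$. Also $-(s^k)^tv^k=(x^{k-1})^tv^k\ge0$. Since $f(a,b)=f(b,a)$,

$$f(x^{k-1},x^k)-f(x^k,x^{k+1})=\tfrac12\|s^k\|_D^2-(s^k)^t(v^k-\epsilon_kBx^k)\ \ge\ \tfrac14\|s^k\|_D^2-c\,\epsilon_k^2\|x^k\|^2 .$$

Divide by $\|x^k\|^2$ and use $f(x^{k-1},x^k)/\|x^k\|^2=(1+o(1))F_{k-1}$. With $\mu$ the smallest eigenvalue of $D$, (10) and (11) give

$$\tfrac{\mu}{4}\,r_k^2\le F_{k-1}-F_k+o(1)\,(\delta_{k-1}^2+\delta_{k-2}^2). \tag{12}$$

*Step 2: the double step controls the single step.* Let $I=I(x^k)$ and $J=I(x^{k+1})$. By (4), the partial gradients of $f$ at $(x^k,x^{k+1})$ are

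$$\nabla_af=v^{k-1}-\epsilon_{k-1}Bx^{k-1}+(M-D)s^k,\qquad \nabla_bf=v^k-\epsilon_kBx^k .$$

We have $v^{k-1}_I=0$ and $v^k_J=0$. So the gradient of the restriction of $f$ to $\mathbb R^I\times\mathbb R^J$ has norm at most $c(r_k+|\epsilon_{k-1}|+|\epsilon_k|)\|x^k\|$ at this point.

That gradient is a linear map on $\mathbb R^I\times\mathbb R^J$. Since $D$ is nonresonant, the map $(a,b)\mapsto a-b$ vanishes on its kernel. The same bound therefore holds for $\|d^k\|$, with another constant, and (10) yields

$$\delta_k\le c\,(r_k+\delta_{k-1}^2+\delta_{k-2}^2). \tag{13}$$

*Step 3: summation.* By (12) and (13), there is $c_1>0$ such that, for all large $j$,

$$\delta_j^2\le c_1(F_{j-1}-F_j)+\tfrac14(\delta_{j-1}^2+\delta_{j-2}^2).$$

Summing over $k\le j\le\ell$ and rearranging gives

$$\tfrac12\sum_{j=k}^{\ell}\delta_j^2\le c_1(F_{k-1}-F_\ell)+\tfrac12(\delta_{k-1}^2+\delta_{k-2}^2).$$

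By (11), $F_\ell\to0$. Hence $T_k=\sum_{j\ge k}\delta_j^2$ is finite, and

$$T_k\le c(\delta_{k-1}^2+\delta_{k-2}^2)=c\,(T_{k-2}-T_k).$$

Thus $T_k\le\frac{c}{1+c}T_{k-2}$, and $\delta_k\to0$ R-linearly. Since $\|x^{k+1}\|\le(1+\delta_k)\|x^k\|$, the sequence is bounded, and $\|d^k\|\to0$ R-linearly. This proves (iii), the limit being a solution by Proposition 2.1. The assertion on $\lambda_k$ follows from (10). ∎

## 4. Boundedness of the four splitting methods for the symmetric case

We now give conditions on the data alone. The four algorithms of [4] have a common form.

- In A1 and A2, $D$ is SPD and $E_k=D$.
- In B1 and B2, $A$ is PD, $B$ is SPD, $D$ is symmetric positive semidefinite, and $E_k=\lambda_kB+D$.

Given $x^k$ and $\lambda_k=\varphi(x^k)$, one solves the LCP

$$y^k\ge0,\qquad v^k=E_k(y^k-x^k)+(\lambda_kB-A)x^k\ge0,\qquad (y^k)^tv^k=0, \tag{14}$$

and sets $x^{k+1}=x^k+\alpha_kp^k$, where $p^k=y^k-x^k$. In A1 and B1, $\alpha_k=1$. In A2 and B2 we take the line search to be exact: $\alpha_k$ maximizes $\varphi(x^k+\alpha p^k)$ over $[0,1]$.

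Let $\hat\lambda=\max\{\varphi(x):0\neq x\ge0\}$.

**Theorem 4.1.** *Let $A$ and $B$ be symmetric. Consider Algorithm B1, Algorithm A2 or B2 with exact line search, or Algorithm A1 under the condition*

$$2D+A-\hat\lambda B\ \text{ is PD}. \tag{15}$$

*For every $0\ne x^0\ge0$, the sequence $\{x^k\}$ is bounded and converges R-linearly to a complementary eigenvector. The sequence $\{\lambda_k\}$ is nondecreasing and converges Q-linearly.*

**Proof.** The matrices $E_k$ are bounded and uniformly PD, because $\varphi$ is bounded and, for B1 and B2, has a positive minimum. Put $N_k=\lambda_kB-A$ and

$$g_k=(x^k)^tv^k=(x^k)^tE_kp^k\ge0.$$

From $(p^k)^tv^k=-g_k$ we get $(p^k)^tN_kx^k=-g_k-\|p^k\|_{E_k}^2$. In particular $\|p^k\|\le c\|x^k\|$. For $x(\alpha)=x^k+\alpha p^k$ with $0\le\alpha\le1$, expansion gives

$$\|x(\alpha)\|_{E_k}^2=\|x^k\|_{E_k}^2+2\alpha g_k+\alpha^2\|p^k\|_{E_k}^2, \tag{16}$$

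$$\big(\varphi(x(\alpha))-\lambda_k\big)\,\|x(\alpha)\|_B^2=2\alpha g_k+\alpha\,(p^k)^t(2E_k-\alpha N_k)p^k. \tag{17}$$

We claim that $2E_k-\alpha N_k$ is uniformly PD for a suitable $\alpha$. For A1 this holds with $\alpha=1$ by (15). For B1 it holds with $\alpha=1$ because $2E_k-N_k=2D+\lambda_kB+A$. For A2 and B2 it holds with a small fixed $\alpha>0$, and the exact line search does at least as well as that step. In every case, (17) yields

$$g_k+\|p^k\|^2\le c\,(\lambda_{k+1}-\lambda_k)\|x^k\|^2\quad\text{for all }k. \tag{18}$$

Hence $\lambda_k$ increases to some $\lambda^*\le\hat\lambda$. The matrix $E_{k+1}-E_k$ is either zero or $(\lambda_{k+1}-\lambda_k)B$. By (16) and (18),

$$\|x^k\|_{E_k}^2\le\|x^{k+1}\|_{E_{k+1}}^2\le\big(1+c(\lambda_{k+1}-\lambda_k)\big)^2\|x^k\|_{E_k}^2 .$$

The increments of $\lambda_k$ are summable, so $\{x^k\}$ is bounded. Both $x^k$ and $y^k$ are bounded away from zero.

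Let $M=\lambda^*B-A$, $\gamma_k=\lambda^*-\lambda_k\ge0$ and $J=I(y^k)$. Since $v^k_J=0$, we have $\|M_Jy^k_J\|\le c(\|p^k\|+\gamma_k)$. Using $\lambda_{k+1}\ge\varphi(y^k)$, (5) and (18), we obtain

$$\gamma_{k+1}\le\lambda^*-\varphi(y^k)=\frac{(y^k)^tMy^k}{\|y^k\|_B^2}\le c_1(\gamma_k-\gamma_{k+1})+c_1\gamma_k^2$$

for some $c_1>0$. For large $k$ this gives $(1+c_1)\gamma_{k+1}\le(\tfrac12+c_1)\gamma_k$, which is the Q-linear rate. By (18), $\|x^{k+1}-x^k\|\le\|p^k\|\le c\sqrt{\gamma_k}$, so $\{x^k\}$ converges R-linearly. Taking limits in (14) shows that the limit solves (1). ∎

**Remark 4.2.** For symmetric negative definite $A$, the choice recommended in [4] is $D=-A$. Then $\hat\lambda<0$, and $2D+A-\hat\lambda B=-A-\hat\lambda B$ is PD. The choice $D=0$ recommended for B1 and B2 is also covered.

## 5. Examples

In this section we use Algorithm A1 with $D=\mathrm{Id}$. Then (2) reads

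$$x^{k+1}=(x^k+Ax^k-\lambda_kBx^k)_+ ,$$

where $(\cdot)_+$ is the componentwise positive part. We write $e=(1,1,1)^t$.

### 5.1. A bounded sequence that does not converge

Let $P$ be a cyclic permutation matrix of order $3$, and put

$$R=\mathrm{Id}+\tfrac12(P-P^t),\qquad A=\begin{pmatrix}0&\mathrm{Id}\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}R&R\\0&R\end{pmatrix}.$$

The matrix $R$ fixes $e$. On $e^\perp$, suitably identified with $\mathbb C$, it acts as multiplication by $1+\mathrm i\kappa$ with $\kappa=\sqrt3/2$. Since $u^tRu=\|u\|^2$ and $\|R\|<2$, the matrix $B$ is PD.

If $x^k=(ku^k,u^k)$, then $\lambda_k=k/(k^2+k+1)$ and

$$x^k+Ax^k-\lambda_kBx^k=\big((k+1)u^{k+1},u^{k+1}\big),\qquad u^{k+1}=(\mathrm{Id}-\lambda_kR)u^k.$$

Writing $u^k=a_k(e+\zeta_k)$ with $\zeta_k\in e^\perp$, we find

$$a_{k+1}=\frac{k^2+1}{k^2+k+1}\,a_k,\qquad \zeta_{k+1}=\Big(1-\frac{\mathrm i\kappa k}{k^2+1}\Big)\zeta_k .$$

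The product of the moduli of the factors multiplying $\zeta_k$ is finite. Take $a_0=1$ and a small $\zeta_0\neq0$. Then $u^k>0$ for all $k$, so these are the iterates of Algorithm A1 from $x^0=(0,u^0)$, and $|\zeta_k|\to r>0$.

For $k\ge1$ we have $(k+1)a_{k+1}/(ka_k)=1+1/(k^3+k^2+k)$, so $ka_k\to a>0$. The argument of $\zeta_k$ moves in one direction, by steps that tend to zero and have infinite sum. Thus $\{x^k\}$ is bounded, and its cluster points form the circle $\{(a(e+\zeta),0):|\zeta|=r\}$.

Strict complementarity at the cluster points does not prevent this behaviour. Let $S(p,q)=(p,p+q)$, and replace each matrix $N\in\{A,B,D\}$ by $S^{-t}NS^{-1}$. The vectors $Sx^k\ge0$ satisfy (2) for the new data with $v^k=0$, and all their cluster points are strictly positive.

### 5.2. Exceptional splitting matrices

Both nontrivial implications of Theorem 3.2 can fail for a resonant $D$.

*Vanishing relative steps without boundedness.* Take $B=\mathrm{Id}$, $A=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and any $x^0>0$ with $x^0_1\ne x^0_2$. The iterates remain positive. With $h_k=x_1^k+x_2^k$ and $\theta_k=|x_1^k-x_2^k|/h_k\in(0,1)$, direct computation gives

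$$\theta_{k+1}=\theta_k\frac{1-\theta_k^2}{1+3\theta_k^2},\qquad h_{k+1}=\Big(1+\frac{2\theta_k^2}{1+\theta_k^2}\Big)h_k .$$

Hence $\theta_k\to0$, $\delta_k\to0$ and $\theta_{k+1}^{-2}-\theta_k^{-2}\to8$. It follows that $\sum_k\theta_k^2=\infty$ and $h_k\to\infty$.

Here $2D+A-\hat\lambda B=\mathrm{Id}+A$ is positive semidefinite. So (15) cannot be weakened to semidefiniteness.

*Boundedness without a linear rate.* Take

$$A=\begin{pmatrix}0&0&0\\0&-2&1\\0&1&-2\end{pmatrix},\qquad B=\begin{pmatrix}1&-1/2&-1/2\\-1/2&1&0\\-1/2&0&1\end{pmatrix}.$$

For $x=a(1,\theta,0)$ with $a>0$ and $0<\theta\le1/2$, we have $\varphi(x)=-\nu$, where $\nu=2\theta^2/(1-\theta+\theta^2)$. The next iterate is $a'(1,0,\theta')$, with

$$a'=a\big(1+\nu(1-\theta/2)\big),\qquad \theta'=\frac{\theta-\nu/2}{1+\nu(1-\theta/2)}=\theta-\theta^2+O(\theta^3),$$

and $0<\theta'<\theta$. The data are invariant under exchange of the last two coordinates, so this recursion holds in every step. Therefore $k\theta_k\to1$ and $a_k$ has a finite positive limit. The sequence converges, with an error of exact order $1/k$.

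In this example $2D+A-\hat\lambda B$ is indefinite, so Corollary 2.6 applies but Theorem 4.1 does not.

### 5.3. Boundedness for the nonsymmetric case

A two-counter machine has finitely many labelled instructions of three kinds:

- increment a counter and jump;
- jump to one label if a counter is zero, and otherwise decrement it and jump to another;
- halt.

There is such a machine for which halting, as a function of the initial counter values, is undecidable [8]. Simulating machines by piecewise linear networks is standard [12,14]. What has to be checked here is that the Rayleigh quotient does not disturb the simulation.

**Proposition 5.1.** *There is an integer matrix $A$ such that, for $B=D=\mathrm{Id}$, no algorithm decides for a given rational $x^0$ whether the sequence generated by Algorithm A1 is bounded.*

**Proof.** Take a machine as above, and use one block of three coordinates per label. Encode the configuration with label $j$ and counters $n_1,n_2$ by putting $\xi=(h,r_1,r_2)=(1,2^{-n_1},2^{-n_2})$ in block $j$ and zeros elsewhere. One step of the machine is a composition of three maps $y\mapsto(W_ly)_+$, whose matrices have entries in $\frac12\mathbb Z$.

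1. The first map copies each block. For a test on counter $i$ it appends $z=(2r_i-h)_+$, which in the active block is $1$ if $n_i=0$ and $0$ otherwise.
2. The second map halves $r_i$ for an increment, and returns zero for a halt. For a test it returns the triples $(\xi-(h-z)e)_+$ and $(\xi'-2ze)_+$, where $\xi'$ is $\xi$ with $r_i$ doubled. In the active block, the triple of the correct branch encodes the new counters and the other is zero.
3. The third map adds each triple to the block of its target label.

Let $W$ be the block cyclic matrix formed by $W_1,W_2,W_3$, with zero diagonal blocks. Consider $\hat y^{k+1}=(W\hat y^k)_+$, started from an encoded configuration in the first of the three layers. The vectors $\hat y^k$ and $W\hat y^k$ lie in different layers. Moreover $1\le\|\hat y^k\|\le2$ until the machine halts, and $\hat y^k=0$ afterwards.

Take $A=\mathrm{diag}(0,\,2W-8\,\mathrm{Id})$ and $x^0=(2,\hat y^0)$. We show by induction that $x^k=(a_k,y^k)$ with $y^k=2^k\hat y^k$, $a_k>0$ and $\rho_k:=\|y^k\|/a_k\le1$. If this holds at step $k$, then $\lambda_k=-8\rho_k^2/(1+\rho_k^2)\in[-4,0]$. Hence

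$$y^{k+1}=\big(2Wy^k-(7+\lambda_k)y^k\big)_+=(2Wy^k)_+,\qquad a_{k+1}=(1-\lambda_k)a_k\ge(1+4\rho_k^2)a_k .$$

It follows that $\rho_{k+1}\le4\rho_k/(1+4\rho_k^2)\le1$, which completes the induction.

If the machine halts, $\{x^k\}$ is eventually constant. Otherwise $\|x^k\|\ge2^k$ for all $k$. ∎

## 6. Conclusion

For the symmetric EiCP, bounded sequences of Algorithm A1 always converge. Outside finitely many scalings of the splitting matrix, vanishing relative steps already force boundedness and a linear rate. Theorem 4.1 answers the boundedness question of [4] for symmetric data, with exact line searches in A2 and B2 and condition (15) in A1.

For nonsymmetric data, Theorem 2.5 weakens the hypotheses required for convergence, and Section 5.1 shows that they cannot be dropped altogether. In that case we have obtained neither a rate nor a sufficient condition for boundedness on the data alone, and we have not treated Algorithm B1. Proposition 5.1 excludes a decision procedure for the boundedness of individual sequences, but not useful sufficient conditions for special classes of matrices.
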